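# On the Number of Points Needed to Solve a Quasimonotone Minty Inequality

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A properly quasimonotone operator has a Minty solution on every nonempty weakly compact convex set, while a quasimonotone operator may have none. We call a set a Minty set if each Minty inequality is satisfied by at least one of its points. On a nonempty weakly compact convex set, every quasimonotone operator has a finite Minty set, and in $R^n$ it has one with at most $n+1$ points.

The main result is that this bound is optimal up to a power of $\log n$: there are $C^\infty$ quasimonotone operators on convex bodies in $R^n$ whose Minty sets all have at least $cn/(\log n)^{26}$ points. The construction uses random lattices and the reverse Minkowski theorem.

## 1. Introduction

Let $K$ be a nonempty convex weakly compact subset of a Banach space $X$, and let $T:X\to 2^{X^*}$ be an operator. A Minty solution of $T$ on $K$ is a point common to all the sets

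$$G(x)=\{y\in K:(x^*,y-x)\le 0,\ \forall x^*\in T(x)\},\qquad x\in K. \tag{1.1}$$

Daniilidis and Hadjisavvas [5] introduced properly quasimonotone operators and observed that for them $G$ is a KKM map, so that a Minty solution exists. John [7] proved a converse (see also [8]). If $T$ is only quasimonotone, the sets $G(x)$ meet pairwise, but the operator of [5, Example 4.3] shows that they need not have a common point. The usual variational inequality remains solvable under mild regularity assumptions [3]. The loss still matters, since existence of a Minty solution is a standard hypothesis for projection methods (see for instance [15]).

The two classes coincide on the line and for subdifferentials, and it is suggested in [5] that they are not far apart. Here we measure the gap by the following question, which we have not found in the literature. If no single point meets all the sets $G(x)$, how many points are needed? Pairwise intersection alone gives no bound, as one sees from pairwise crossing chords of a disc, no three of them concurrent.

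In section 2 we show that finitely many points always suffice, and that $n+1$ suffice in $R^n$. These facts are elementary, although they cannot be obtained by splitting the operator into a bounded number of properly quasimonotone pieces.

The difficulty lies in the lower bound. The tournaments of Erdős [6], placed on the vertices of a simplex, give operators which need about $\log n$ points. Tournaments of low dimension with nearly linear domination number were found by Alon, Brightwell, Kierstead, Kostochka and Winkler [2]. Domination, however, only concerns vertices, whereas our points may be arbitrary convex combinations. The difference is essential: every tournament is the sign pattern of a monotone operator, and for a monotone operator one point is enough.

In section 3 we overcome this by placing a game, modelled on the construction in [2], inside a pair of dual lattices. Integrality of the pairing then gives quasimonotonicity without imposing anything on convex combinations. The main outside tool is the reverse Minkowski theorem of Regev and Stephens-Davidowitz [11]. In section 4 we deduce that $cn/(\log n)^{26}$ points may be needed, even for smooth operators. Thus the worst case has order $n^{1-o(1)}$. We do not know whether the logarithmic factor can be removed.

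## 2. Minty sets of quasimonotone operators

We write $(x^*,x)$ for the duality pairing and for the scalar product of $R^n$, and $|\cdot|$ for a Euclidean or Hilbert norm. A convex body is a compact convex set with nonempty interior. The operator $T$ is called

(i) quasimonotone, if there are no $x^*\in T(x)$, $y^*\in T(y)$ for which both $(x^*,y-x)$ and $(y^*,x-y)$ are positive;

(ii) properly quasimonotone [5], if there are no $x_i^*\in T(x_i)$ and $y\in co\{x_1,\dots,x_m\}$ for which all of $(x_i^*,y-x_i)$, $1\le i\le m$, are positive.

Throughout this section $K$ is nonempty, convex and weakly compact. The sets (1.1) are then convex and weakly compact, and $x\in G(x)$. If $T$ is quasimonotone, then for all $x,y\in K$

$$x\in G(y)\quad\text{or}\quad y\in G(x). \tag{2.1}$$

**Definition 2.1.** *A set $Y\subseteq K$ is called a Minty set of $T$ on $K$, if $Y\cap G(x)\ne\emptyset$ for every $x\in K$.*

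**Theorem 2.2.** *Every quasimonotone operator $T$ has a finite Minty set on $K$. If $X=R^n$, it has one with at most $n+1$ points. If $X=R^2$ and $T$ is single-valued, it has one with at most two points.*

Proof: If the sets $G(x)$ have a common point, that point suffices. Otherwise, by compactness, $G(x_1)\cap\dots\cap G(x_m)=\emptyset$ for some $x_1,\dots,x_m\in K$. In $R^n$, Helly's theorem allows us to take $m\le n+1$. Every $x\in K$ lies outside some $G(x_i)$, and then $x_i\in G(x)$ by (2.1). Hence $\{x_1,\dots,x_m\}$ is a Minty set.

For the last assertion we may ignore the zeros of $T$, at which $G(x)=K$. Divide the other points of $K$ into two classes, according to whether $T(x)$ is lexicographically positive or negative. Within one class consider the half-planes $H_x=\{y:(T(x),y-x)\le0\}$. Any three of them meet, because some vector has negative scalar product with all three normals. Any two of them meet in $K$, by (2.1). By Helly's theorem and compactness, all half-planes of the class have a common point in $K$. ■

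Two points are needed for the operator of [5, Example 4.3]. One might expect to obtain Theorem 2.2 by dividing $T$ into a few properly quasimonotone pieces. This is impossible already in $R^3$.

**Proposition 2.3.** *For every $k$ there is a quasimonotone operator on a finite subset of $R^3$ whose domain cannot be divided into $k$ sets on each of which the operator is properly quasimonotone.*

Proof: Let $T_0(a,b,c)=(-b,a,1)$ and $\omega(x,y)=(T_0(x),y-x)=-\omega(y,x)$. Call a triple cyclic if $\omega(x_i,x_{i+1})>0$ for all $i$ modulo 3. This is an open condition, and every ball contains a cyclic triple. Indeed, if $p$ is its center, take $x_i=p+v_i$, where the $v_i$ are small, orthogonal to $T_0(p)$, and project to a counterclockwise equilateral triangle centered at the origin of the $(a,b)$-plane.

Choose a countable dense set $Z$ with $\omega(x,y)\ne0$ for distinct $x,y\in Z$. In any division of $Z$ into $k$ classes, one class is dense in some ball and hence contains a cyclic triple. By compactness of $\{1,\dots,k\}^Z$, some finite $Z_0\subset Z$ has the same property.

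Put $T(x)=T_0(x)-\varepsilon x$ on $Z_0$, with $\varepsilon>0$ so small that $(T(x),y-x)$ has the sign of $\omega(x,y)$. Then $T$ is quasimonotone. For a cyclic triple set $a_i=(T(x_i),x_{i+1}-x_i)>0$. We have

$$(T(x_{i+1}),x_i-x_{i+1})=-a_i+\varepsilon|x_i-x_{i+1}|^2>-a_i .$$

If $y$ is the convex combination of the $x_i$ with weights proportional to $a_{i+1}$, it follows that $(T(x_i),y-x_i)>0$ for all $i$. ■

The next proposition shows that an operator which needs many points must come close to having a Minty solution. Its proof is the argument behind the dimension-free Helly theorem [1].

**Proposition 2.4.** *Let $X$ be a Hilbert space and $k\ge1$. If a quasimonotone operator has no Minty set on $K$ with at most $k$ points, then some point of $K$ lies within distance $\varepsilon=k^{-1/2}\operatorname{diam}K$ of every $G(x)$.*

Proof: By the proof of Theorem 2.2, any $k$ of the sets $G(x)$ meet. Suppose that the conclusion fails, and fix $y_0\in K$. For $m=1,\dots,k$ choose $x_m$ with $\operatorname{dist}(y_{m-1},G(x_m))>\varepsilon$, and let $y_m$ be the projection of $y_0$ on $G(x_1)\cap\dots\cap G(x_m)$. Then

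$$|y_m-y_0|^2\ge|y_{m-1}-y_0|^2+|y_m-y_{m-1}|^2>|y_{m-1}-y_0|^2+\varepsilon^2 .$$

Adding, we get $|y_k-y_0|>\operatorname{diam}K$, a contradiction. ■

## 3. A game on a pair of dual lattices

This section is devoted to the following result.

**Theorem 3.1.** *Let $k$ be sufficiently large, $\ell=\lceil\log k\rceil$ and $N=k\ell^{25}$. There exist nonempty finite sets $P,Q\subset R^N$ such that:*

*(i) $(p,q)$ is an integer for all $p\in P$, $q\in Q$;*

*(ii) for any $y_1,\dots,y_k\in co\,Q$ there is $p\in P$ with $(p,y_j)\ge\frac18$ for all $j$;*

*(iii) for any $x_1,\dots,x_k\in co\,P$ there is $q\in Q$ with $1-(x_j,q)\ge\frac18$ for all $j$.*

The determinant of a lattice is its covolume in its linear span. The dual of a full-rank lattice $L$ is $L^*=\{y:(x,y)\in\mathbb Z,\ \forall x\in L\}$. A random lattice is a lattice of determinant one in $R^N$, distributed according to the $SL_N(R)$-invariant probability measure. Its dual has the same distribution. We use two known results.

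**Theorem 3.2.** *(i) (Siegel [14], Rogers [12]) Let $1\le j<N$ and let $W\subseteq(R^N)^j$ be a Borel set. The expected number of linearly independent $j$-tuples of vectors of a random lattice which belong to $W$ equals the Lebesgue measure of $W$.*

*(ii) (Regev and Stephens-Davidowitz [11]) If every sublattice of a lattice $L\subset R^N$ has determinant at least 1, and $t=10(\log N+2)$, then $\sum_{y\in L}e^{-\pi t^2|y|^2}\le\frac32$.*

The first lemma is essentially an estimate of Shapira and Weiss [13]. We include a proof.

**Lemma 3.3.** *There is an absolute constant $c_0>0$ such that, with probability greater than $\frac12$, every sublattice $\Gamma$ of a random lattice, of any rank $j\ge1$, satisfies*

$$(\det\Gamma)^{1/j}\ge c_0N^{(N-j)/(2N)}. \tag{3.1}$$

Proof: For $j=N$ it is enough that $c_0\le1$. Let $j<N$, and suppose that a sublattice $\Gamma_j$ of rank $j$ has determinant at most $\delta^j$. Define $\Gamma_j\supset\dots\supset\Gamma_1$ by letting $\Gamma_{i-1}$ consist of the vectors of $\Gamma_i$ orthogonal to a shortest nonzero vector $y$ of the dual of $\Gamma_i$ in its span. Write $\Delta_i=\det\Gamma_i$ and $\Delta_0=1$. By Minkowski's theorem,

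$$\Delta_{i-1}=|y|\Delta_i\le\sqrt N\,\Delta_i^{(i-1)/i}.$$

Consequently

$$\Delta_i\le\delta^iN^{e_i},\qquad e_i=\frac i2\sum_{m=i}^{j-1}\frac1m,\qquad 2\sum_{i<j}e_i=\frac{(j-1)(j+2)}4. \tag{3.2}$$

Choose $v_1,\dots,v_j$ so that $v_1,\dots,v_i$ is a basis of $\Gamma_i$ and the projection of $v_i$ on the span of $v_1,\dots,v_{i-1}$ lies in the parallelepiped generated by these vectors. That parallelepiped has volume $\Delta_{i-1}$, and the orthogonal component of $v_i$ has length $\Delta_i/\Delta_{i-1}$.

Let $\omega_m$ be the area of the unit sphere of $R^m$. Using polar coordinates for the orthogonal components, we find that the set of all tuples in $(R^N)^j$ with these properties has measure at most

$$\prod_{i=1}^j\omega_{N-i+1}\int\Delta_j^{N-j+1}\prod_{i<j}\Delta_i^2\ \prod_{i=1}^j\frac{d\Delta_i}{\Delta_i}\ \le\ \delta^{jN}N^{(j-1)(j+2)/4}\prod_{i=1}^j\omega_{N-i+1},$$

where the integral is over the range (3.2). Stirling's formula and the inequality $(N/m)^m\le e^N$ give $\omega_m\le C^NN^{-m/2}$ for $m\le N$, with an absolute constant $C\ge1$. Hence the measure is at most $(C\delta)^{jN}N^{-j(N-j)/2}$.

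Take $c_0=1/(4C)$ and let $\delta$ be the right-hand side of (3.1). By Theorem 3.2(i), relation (3.1) fails in rank $j$ with probability at most $4^{-jN}$. These probabilities add up to less than $\frac12$. ■

For the rest of the section $\ell$ and $N$ are as in Theorem 3.1, and

$$h=k\ell^6,\quad d=h+k,\quad s=\ell^5,\quad \rho=k\ell^{15},\quad \tau=\ell^{6/5},\quad r=2\tau\sqrt N. \tag{3.3}$$

All estimates are asserted for sufficiently large $k$. In particular, $\log N\le2\ell$.

We identify $R^{2\rho+1}$ with a subspace $F$ of $R^N$, and write $p'$ and $p''$ for the components of $p$ in $F$ and $F^\perp$. For a subspace $E\subseteq F^\perp$, let $D_E$ be the linear map which multiplies $F$ by $N^{-3}$, $E$ by $\tau/\sqrt N$, and $(F\oplus E)^\perp$ by $\tau$.

**Lemma 3.4.** *There is a lattice $L\subset R^N$ of determinant one such that, for $\Gamma=L$ and for $\Gamma=L^*$, and for every subspace $E\subseteq F^\perp$ with $\dim E\le d$,*

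$$\sum_{y\in\Gamma}e^{-\pi|D_Ey|^2}\le\frac32. \tag{3.4}$$

Proof: Let $S$ multiply $F$ by $N^{-3}$ and $F^\perp$ by the number $\kappa>0$ for which $\det S=1$. Since $\dim F+d\le3N/\ell^{10}$, we have $1\le\kappa\le2$. If $L$ is a random lattice, so are $SL$ and $SL^*$. We can therefore fix $L$ so that both satisfy the conclusion of Lemma 3.3.

All singular values of $D_ES^{-1}$ are at least $\tau/(\kappa\sqrt N)$, and all but at most $3N/\ell^{10}$ of them equal $\tau/\kappa$. A linear map multiplies $j$-dimensional volumes by at least the product of its $j$ smallest singular values.

Let $\Gamma'$ be a sublattice of $D_E\Gamma$ of rank $j$. If $j\le N/\ell$, the right-hand side of (3.1) is at least $c_0\sqrt N/e$, so

$$(\det\Gamma')^{1/j}\ge\frac{\tau}{\kappa\sqrt N}\cdot\frac{c_0\sqrt N}{e}\ge\frac{c_0\tau}{2e}.$$

If $j>N/\ell$, it is at least $c_0$, so

$$(\det\Gamma')^{1/j}\ge\frac{c_0\tau}{\kappa}N^{-3/(2\ell^9)}\ge\frac{c_0\tau}{2e}.$$

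The last quantity exceeds $t=10(\log N+2)$. Applying Theorem 3.2(ii) to $t^{-1}D_E\Gamma$, we obtain (3.4). ■

We next select lattice points whose components in $F$ are almost prescribed, as in the cut-and-project method [9]. The Gaussian estimates at the beginning of the proof are standard [4, 10].

**Lemma 3.5.** *Let $\Gamma$ be $L$ or $L^*$, and let $(a_\alpha)_{\alpha\in A}$ be a family of at most $N^{2sh}$ points of $F$. There is a finite family $(p_i)$ of points of $\Gamma$, each assigned a type $\alpha(i)\in A$, such that:*

*(i) $|p_i'-a_{\alpha(i)}|\le N^{-2}$ and $|p_i''|\le r$ for all $i$;*

*(ii) $(p_i'',p_j'')\le r^2/\ell^6$ for $i\ne j$;*

*(iii) for every $\alpha\in A$ and all $w_1,\dots,w_d\in F^\perp$ of norm at most $2r/\ell^3$, some $p_i$ of type $\alpha$ satisfies $|(p_i'',w_j)|\le\frac18$ for all $j$.*

Proof: For $E$ as in Lemma 3.4 and $a\in R^N$, put

$$\theta_E(a)=\sum_{p\in\Gamma}e^{-\pi|D_E^{-1}(p-a)|^2}.$$

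The Poisson summation formula and (3.4) for $\Gamma^*$ give

$$\tfrac12\det D_E\le\theta_E(a)\le\tfrac32\det D_E. \tag{3.5}$$

Let $\mu_{E,a}$ be the probability measure on $\Gamma$ proportional to the terms of $\theta_E(a)$. If $p$ has this distribution and $z=D_E^{-1}(p-a)$, then completing the square yields

$$\mathbb E\,e^{2\pi(z,u)}=e^{\pi|u|^2}\,\frac{\theta_E(a+D_Eu)}{\theta_E(a)}\le3e^{\pi|u|^2}.$$

By Markov's inequality, for every $w$ and every $t>0$,

$$\Pr\{(z,w)>t|w|\}\le3e^{-\pi t^2}. \tag{3.6}$$

Denote the zero subspace by $0$. Since $|D_0^{-1}x|\le|D_E^{-1}x|$ for all $x$, relation (3.5) also implies

$$\mu_{0,a}\ge\tfrac13N^{-d/2}\mu_{E,a}. \tag{3.7}$$

For each $\alpha$ draw $N^d$ points of type $\alpha$ from $\mu_{0,a_\alpha}$, all draws being independent. The total number of points is at most

$$N^{2sh+d}\le\exp(5N/\ell^{13}). \tag{3.8}$$

We show that (i)–(iii) hold with probability tending to one as $k\to\infty$.

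Apply (3.6), with $t=\sqrt N$, to a $\frac12$-net of the unit sphere having at most $5^N$ points. It shows that $|z|\le2\sqrt N$ except with probability $3\cdot5^Ne^{-\pi N}$. In view of (3.8), this gives (i).

For $i\ne j$, condition on a value of $p_j$ with $|p_j''|\le r$. We have $(p_i'',p_j'')=\tau(z_i,p_j'')$. By (3.6) with $t=2\sqrt N/\ell^6$, this exceeds $r^2/\ell^6$ with probability at most $3\exp(-4\pi N/\ell^{12})$. By (3.8), the sum over all pairs tends to zero. This gives (ii).

For (iii), first fix $\alpha$ and $w_1,\dots,w_d$, and let $E$ be the span of the $w_j$. Under $\mu_{E,a_\alpha}$ we have $(p'',w_j)=\tau N^{-1/2}(z,w_j)$, and $\tau N^{-1/2}|w_j|\le4\ell^{-3/5}$. Hence the inequalities

$$|(p'',w_j)|\le\tfrac1{10},\qquad j=1,\dots,d, \tag{3.9}$$

all hold, except with probability $6d\exp(-\pi\ell^{6/5}/1600)\le\frac12$. By (3.7), they hold with $\mu_{0,a_\alpha}$-probability at least $N^{-d/2}/6$. So the probability that no point of type $\alpha$ satisfies (3.9) is at most $\exp(-N^{d/2}/6)$.

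The ball of radius $2r/\ell^3$ in $F^\perp$ contains a $1/N$-net with at most $(3N^2)^N$ points. There are at most $\exp(N^3)$ choices of $\alpha$ and of a $d$-tuple from this net. With probability tending to one, each such choice has a point of type $\alpha$ satisfying (3.9). Finally, replacing $w_j$ by a nearest point of the net changes $(p_i'',w_j)$ by at most $r/N\le\frac1{40}$. This gives (iii). ■

Proof of Theorem 3.1: We first describe the game, whose idea comes from [2]. A strategy $\alpha$ consists of $s$ labels $t_1,\dots,t_s\in\{1,\dots,\rho\}$ and a set $B\subseteq\{1,\dots,\rho\}$ with at most $sh$ elements. A player scores when the labels of the opponent fall in his set. The set $A$ of strategies has at most $\rho^s(\rho+1)^{sh}\le N^{2sh}$ elements.

Let $u_\alpha\in R^\rho$ be the average of the coordinate vectors with indices $t_1,\dots,t_s$, and let $v_\alpha$ be the indicator vector of $B$. Put

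$$g(\alpha,\beta)=\ell^3\big[(v_\alpha,u_\beta)-(u_\alpha,v_\beta)\big]=-g(\beta,\alpha).$$

The points

$$a_\alpha=(1,\ell^3v_\alpha,-\ell^3u_\alpha),\qquad b_\beta=(\tfrac12,u_\beta,v_\beta)$$

of $F$ have norm at most $\sqrt N$, and $(a_\alpha,b_\beta)=\frac12+g(\alpha,\beta)$.

Apply Lemma 3.5 to $L$ and the points $a_\alpha$ to obtain $P$, and to $L^*$ and the points $b_\beta$ to obtain $Q$. Assertion (i) holds by duality. If $p\in P$ has type $\alpha$ and $q\in Q$ has type $\beta$, then Lemma 3.5(i) gives

$$\big|(p,q)-\tfrac12-g(\alpha,\beta)-(p'',q'')\big|\le\tfrac18. \tag{3.10}$$

To prove (ii), write $y_j=\sum_i\nu_j(i)q_i$, where the $\nu_j$ are probability vectors and $q_i$ has type $\beta(i)$. Let $H$ be the set of indices $i$ such that $\nu_j(i)\ge\ell^{-6}$ for some $j$. It has at most $k\ell^6=h$ elements. We shall win by a large amount against each index in $H$, and lose little against the remaining part of each $\nu_j$.

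We begin by choosing a strategy $\alpha$. Let $B$ be the set of all labels of the strategies $\beta(i)$, $i\in H$. Consider the vectors

$$v_{\beta(i)}\quad(i\in H),\qquad \sum_{i\notin H}\nu_j(i)v_{\beta(i)}\quad(1\le j\le k).$$

There are at most $d$ of them. Each lies in $[0,1]^\rho$, and the mean of its coordinates is at most $sh/\rho=\ell^{-4}$. Choose the labels $t_1,\dots,t_s$ independently and uniformly. Since $2^x\le1+x$ on $[0,1]$, each of these vectors $v$ satisfies

$$\Pr\Big\{\sum_{m=1}^s v(t_m)\ge\frac{\ell^2}8\Big\}\le2^{-\ell^2/8}(1+\ell^{-4})^s\le2^{-\ell^2/8}e^\ell<\frac1d .$$

We can therefore fix the labels so that $\ell^3(u_\alpha,v)\le\frac18$ for all these vectors. As $(v_\alpha,u_{\beta(i)})$ is always nonnegative and equals 1 for $i\in H$, we get

$$g(\alpha,\beta(i))\ge\ell^3-\tfrac18\quad(i\in H),\qquad \sum_{i\notin H}\nu_j(i)\,g(\alpha,\beta(i))\ge-\tfrac18. \tag{3.11}$$

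Next we choose a point of type $\alpha$. Put $w_j=\sum_{i\notin H}\nu_j(i)q_i''$. By parts (i) and (ii) of Lemma 3.5,

$$|w_j|^2\le r^2\sum_{i\notin H}\nu_j(i)^2+\frac{r^2}{\ell^6}\le\frac{2r^2}{\ell^6}.$$

Thus Lemma 3.5(iii) applies to the vectors $w_j$ together with the vectors $q_i''/\ell^3$, $i\in H$. It provides $p\in P$ of type $\alpha$ with

$$|(p'',q_i'')|\le\tfrac18\ell^3\quad(i\in H),\qquad |(p'',w_j)|\le\tfrac18\quad(1\le j\le k). \tag{3.12}$$

By (3.11) and (3.12), in the sum

$$\sum_i\nu_j(i)\big[g(\alpha,\beta(i))+(p'',q_i'')\big]$$

the terms with $i\in H$ are nonnegative and the others add up to at least $-\frac14$. Now (3.10) gives $(p,y_j)\ge\frac12-\frac18-\frac14=\frac18$.

For (iii), note that by (3.10) the number $1-(p,q)$ differs by at most $\frac18$ from $\frac12+g(\beta,\alpha)-(p'',q'')$. Since (3.12) bounds absolute values, the same argument applies with $P$ and $Q$ interchanged. ■

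## 4. Operators without small Minty sets

We pass from the game to operators by means of matrices.

**Definition 4.1.** *A real square matrix $M$ is called admissible, if $M_{ii}=0$ and $\min\{M_{ij},M_{ji}\}\le0$ for all $i,j$. It is called $k$-evasive, if for any probability vectors $\nu_1,\dots,\nu_k$ there is an index $i$ with $(M\nu_j)_i>0$ for all $j$.*

**Proposition 4.2.** *Let $k\ge1$, and let $M$ be admissible, $k$-evasive and of rank at most $n-3$. Then there are a $C^\infty$ quasimonotone operator $T:R^n\to R^n$ and a convex body $K\subset R^n$ such that every Minty set of $T$ on $K$ has more than $k$ points.*

Proof: By compactness, $\max_i\min_j(M\nu_j)_i$ has a positive lower bound. Hence for small $\eta>0$ the matrix $M'_{ij}=M_{ij}-\eta(i-j)^2$ is also $k$-evasive. It has zero diagonal and rank at most $n$, and $\min\{M'_{ij},M'_{ji}\}<0$ for $i\ne j$.

Write $M'_{ij}=(x_i^*,x_j)$ with $x_i^*,x_j\in R^n$. Then

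$$(x_i^*,x_j-x_i)=M'_{ij}, \tag{4.1}$$

and in particular the points $x_i$ are distinct. Let $B_i$ be the closed ball of radius $\delta$ around $x_i$. We take $\delta$ so small that these balls are disjoint and that $(x_i^*,y-x)<0$ whenever $M'_{ij}<0$, $x\in B_i$ and $y\in B_j$. Choose $C^\infty$ functions $\psi_i\ge0$, supported in $B_i$, with $\psi_i(x_i)=1$, and set

$$T(x)=\sum_i\psi_i(x)\,x_i^* .$$

Suppose that $(T(x),y-x)$ and $(T(y),x-y)$ are both positive. Then $x\in B_i$ and $y\in B_j$ for some $i,j$, and both $(x_i^*,y-x)$ and $(x_j^*,x-y)$ are positive. This is impossible for $i=j$, and it contradicts the choice of $\delta$ for $i\ne j$. So $T$ is quasimonotone.

By (4.1) and evasiveness, there is $\theta>0$ such that any $y_1,\dots,y_k\in co\{x_i\}$ admit an index $i$ with $(x_i^*,y_j-x_i)\ge\theta$ for all $j$. Let $K$ be the sum of $co\{x_i\}$ and a sufficiently small closed ball centered at the origin. Then the same holds, with $\theta/2$, for any $y_1,\dots,y_k\in K$. These points all miss $G(x_i)$. ■

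**Proposition 4.3.** *Let $M$ be admissible and $k$-evasive, where $k\ge0$. Let $P,Q\subset R^N$ have the properties of Theorem 3.1 with $2k+1$ in place of $k$. Then there is an admissible $(2k+1)$-evasive matrix of rank at most $2\operatorname{rank}M+2N+1$.*

Proof: Let $I$ be the index set of $M$, and fix $\eta>0$ with $\eta\max|M_{ij}|<\frac1{16}$. The new matrix $\widetilde M$ is indexed by the disjoint union of two halves, $I\times P$ and $I\times Q$. For two indices in the same half, with first components $i$ and $j$, the entry is $\eta M_{ij}$. The other entries are

$$\widetilde M_{(i,p),(j,q)}=(p,q),\qquad \widetilde M_{(j,q),(i,p)}=1-(p,q). \tag{4.2}$$

Since $(p,q)$ is an integer, the two numbers in (4.2) cannot both be positive. Hence $\widetilde M$ is admissible. Adding the ranks of its four blocks gives the bound on its rank.

Let $\nu_1,\dots,\nu_{2k+1}$ be probability vectors. Each of them gives mass greater than $\frac12$ to at most one half. Therefore one of the halves receives mass greater than $\frac12$ from at most $k$ of them. Suppose that it is $I\times P$, and denote the set of these $j$ by $J$. (The other case is the same, with Theorem 3.1(iii) in place of (ii).)

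For each $\nu_j$ which gives positive mass to $I\times Q$, let $y_j\in co\,Q$ be the conditional mean of $q$ on that half. Choose $p\in P$ with $(p,y_j)\ge\frac18$ for all these $j$. For $j\in J$, let $\nu_j'$ be the conditional distribution of the first component on $I\times P$. Choose $i\in I$ with $(M\nu_j')_i>0$ for all $j\in J$.

Consider the entry of $\widetilde M\nu_j$ with index $(i,p)$. If $j\in J$, the first half contributes a positive amount and the second a nonnegative amount. If $j\notin J$, the second half has mass at least $\frac12$, so the entry is at least $\frac1{16}-\eta\max|M_{ij}|>0$. ■

We can now prove the main result.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. For every $n\ge2$ there exist a $C^\infty$ quasimonotone operator $T:R^n\to R^n$ and a convex body $K\subset R^n$ such that every Minty set of $T$ on $K$ has at least $cn/(\log n)^{26}$ points.*

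Proof: Sets $P,Q$ which have the properties of Theorem 3.1 for one value of $k$ have them for all smaller values. Hence, for every $m\ge1$, such sets exist for $k=2^m-1$ in a dimension at most $C_12^mm^{25}$, where $C_1\ge1$ is an absolute constant.

Start from the $1\times1$ zero matrix, which is admissible and vacuously $0$-evasive, and apply Proposition 4.3 repeatedly. We obtain admissible $(2^m-1)$-evasive matrices whose ranks $r_m$ satisfy

$$r_0=0,\qquad r_m\le2r_{m-1}+3C_12^mm^{25}.$$

It follows that $r_m\le3C_12^mm^{26}$.

For large $n$, let $m$ be the largest integer with $3C_12^mm^{26}\le n-3$. Then $m\le\log_2n$, and maximality gives $2^m\ge cn/(\log n)^{26}$ for an absolute constant $c>0$. Proposition 4.2 provides $T$ and $K$ for which every Minty set has at least $2^m$ points. For the finitely many remaining $n$, we decrease $c$ until the asserted bound is at most one. ■

Combining Theorems 2.2 and 4.4, we obtain the answer to our question.

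**Corollary 4.5.** *Let $m(n)$ be the least integer such that every quasimonotone operator in $R^n$ has a Minty set with at most $m(n)$ points on every nonempty compact convex set. Then, for $n\ge2$,*

$$\frac{cn}{(\log n)^{26}}\le m(n)\le n+1 .$$

*In an infinite-dimensional Banach space, the finite Minty sets of Theorem 2.2 admit no uniform bound on their size, even for smooth operators on finite-dimensional compact convex sets.*

Proof: Only the last assertion remains. Identify $R^n$ with a subspace of $X$ and let $\pi$ be a bounded projection onto it. If $T$ and $K$ are given by Theorem 4.4, then $\pi^*\circ T\circ\pi$ is smooth and quasimonotone on $X$, and it defines the same sets (1.1) on $K$. ■

We end with a remark on the remaining gap. For properly quasimonotone operators the number corresponding to $m(n)$ is 1 in every dimension, so the two classes differ by nearly as much as Helly's theorem permits. The exponent 26 has not been optimized. However, logarithms enter through the reverse Minkowski theorem, the union bounds and the recursion, and deciding whether $m(n)\ge cn$ seems to require a further idea.
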